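# Fixed-step Newton iterations cycle on linear programs for every closed-form slack of the logarithmic barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Liu and Sun avoid truncating interior-point steps by writing each slack and its multiplier as positive functions of one free variable. Their method keeps a line search. We prove that no other choice of these functions allows the line search to be replaced by a fixed step length. For every $C^1$ parametrization of the curve $y\lambda=\beta$ by the real line, used for all constraints, and every fixed step length in $(0,1]$, Newton's method cycles on some strictly feasible linear program.

Suppose also that the slack and the multiplier are convex $C^2$ functions of the free variable, as in the Dai–Liu–Sun and log-domain methods. Then one cycle can be shared by a feasible and an infeasible program. With unit steps, an attracting cycle occurs on a program whose size is bounded by an absolute constant. Moreover, for every sufficiently small $\theta$ there is a program with $O(\theta^{-2})$ constraints on which unit steps, started on the central path, are captured by a cycle after $\beta$ is reduced by the factor $1-\theta$. Thus $1/\sqrt m$ is the exact order of the safe reduction with $m$ constraints, however many unit steps are spent on recentering.

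## 1. Introduction

An interior-point method has to keep its slacks and multipliers positive. The usual device is to truncate the Newton step, and Wächter and Biegler [13] showed that this can destroy global convergence. Dai, Liu and Sun [5] proposed another device. They eliminate the slacks from a barrier augmented Lagrangian and obtain

$$
y_i=\tfrac12\Big(\sqrt{t_i^2+4\rho\beta}-t_i\Big),\qquad 
\lambda_i=\tfrac12\Big(\sqrt{t_i^2+4\rho\beta}+t_i\Big),\qquad t_i=c_i(x)+\rho u_i . \tag{1.1}
$$

Here $c_i(x)\le0$ are the constraints, $u$ is a multiplier estimate, and $\beta,\rho>0$ are parameters. Every $(x,u)$ gives positive $y$ and $\lambda$, so no step is truncated. They control the step by a line search, and they suggest linear programming as a subject for further study.

Formula (1.1) is one parametrization of the hyperbola $y_i\lambda_i=\rho\beta$. It is also used in smoothing Newton methods [10] and in interior-point relaxation methods [7]. Permenter's log-domain method [9] uses the exponential parametrization instead. Newton's method is not invariant under a nonlinear change of the unknowns, so each parametrization gives a different iteration. This raises the question of how far the idea of [5] can be taken. Is there a parametrization for which the step needs no control at all, at least on linear programs?

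The closest earlier results concern the nonsmooth limit. As $\beta\to0$, Newton's method with (1.1) becomes the primal-dual active-set, or Newton-min, iteration. Ben Gharbia and Gilbert [3] showed that this iteration can cycle on complementarity problems with a P-matrix, and Curtis, Han and Robinson [4] gave a strictly convex quadratic example. Cycling with the particular formula (1.1) is therefore to be expected. These examples rely on its piecewise linear limit, which a general parametrization does not have. The lower bounds of [1, 2] are of another kind, since they count the steps of methods confined to a neighborhood of the central path. McMullen's theorem [8] on polynomial root-finding is similar in spirit to ours, in that it excludes a whole class of iterations.

We answer the question negatively. Call a parametrization *convex* if $y$ and $\lambda$ are convex $C^2$ functions of the parameter. Both examples above are convex.

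- For every $C^1$ parametrization and every fixed step length in $(0,1]$, the iteration cycles on a strictly feasible linear program. For a convex parametrization the same cycle can also be made to occur on an infeasible program, so the sequence of slacks and multipliers does not determine feasibility (Theorem 4.1).
- For a convex parametrization and unit steps, there is an attracting cycle on a program whose number of constraints is bounded independently of the parametrization (Corollary 5.4).
- In the same setting, reducing $\beta$ by the factor $1-c/\sqrt m$ is always safe. For large $m$, reducing it by $1-C/\sqrt m$ can lead from an exact central point into a cycle (Theorems 5.1 and 5.3). Here $c$ and $C$ are absolute constants.

The positive half of the last item is the standard short-step argument, given in [9] for the log-domain method. The negative statements are, to our knowledge, new. They concern fixed step lengths and do not contradict convergence results for line searches.

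We prescribe the cycle first and then look for a program that produces it. This viewpoint comes from the interpolation approach of Taylor, Hendrickx and Glineur [12]. The use of cyclic shifts and Fourier analysis to find cycles is borrowed from Goujaud, Taylor and Dieuleveut [6]. The main new step is to let each constraint switch between two distant points of the hyperbola, with geometrically distributed holding times. All dependence on the parametrization then reduces to two numbers.

Section 2 describes the iterations and Section 3 gives the construction. Section 4 proves the failure of global convergence. Section 5 treats attracting cycles and the barrier parameter, and Section 6 concludes.

Scalar functions and products act on vectors componentwise, and $\mathbf 1$ is the vector of ones. In matrix expressions, $e^{w}$ stands for $\operatorname{diag}(e^{w})$. The norm $\|\cdot\|$ is Euclidean or spectral.

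## 2. Primal-dual systems with closed-form slacks

Consider the linear program

$$
\min\ q^Tx\quad\text{s.t.}\quad Ax\le b, \tag{2.1}
$$

where $A$ has $m$ rows and full column rank. Let $U$ be the range of $A$, and put

$$
\mathcal L=\{(y,\lambda):\ y\in b+U,\ A^T\lambda=-q\}.
$$

This is a translate of $U\times U^\perp$. We call (2.1) *strictly feasible* if $\mathcal L$ contains a positive point. In that case, for each $\beta>0$ there is a unique *central point*, that is, a positive point of $\mathcal L$ with $y\lambda=\beta\mathbf 1$.

**Definition 2.1.** A *closed form* is a $C^1$ bijection $Z:\mathbb R\to\mathbb R$ with $Z'>0$. It expresses the slack and the multiplier of each constraint through a free variable $z$ by

$$
y=\sqrt\beta\,e^{w},\qquad \lambda=\sqrt\beta\,e^{-w},\qquad z=Z(w).
$$

It is *convex* if $Z$ is $C^2$ and both $y$ and $\lambda$ are convex in $z$. Equivalently, $|Z''|\le Z'$.

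No elementary formula for $Z$ is required, and $Z$ may depend on $\beta$. We apply Newton's method, with a fixed step length $\alpha\in(0,1]$, to

$$
q+A^T\lambda(z)=0,\qquad Ax-b+y(z)=0 .
$$

With $d=\Delta z/Z'(w)$, the Newton equations say that the *Newton point*

$$
(\hat y,\hat\lambda)=\sqrt\beta\,\big(e^{w}(1+d),\ e^{-w}(1-d)\big) \tag{2.2}
$$

lies in $\mathcal L$. The next iterate $w^+=\Phi(w)$ is defined by

$$
Z(w^+)=Z(w)+\alpha Z'(w)\,d. \tag{2.3}
$$

This recursion does not involve $x$. A *cycle* is a nonconstant periodic orbit of $\Phi$.

The log-domain method has $Z(w)=w$. For the system of [5], rename $(\rho q,\rho\beta)$ as $(q,\beta)$. Then (1.1) gives $-t=y-\lambda=2\sqrt\beta\sinh w$. Since $(x,u)\mapsto(x,t)$ is affine, Newton's method for that system is (2.3) with $Z=\sinh$.

Multiplying $b$ and $q$ by positive numbers rescales $\beta$ and translates $w$. We may therefore take $\beta=1$, and replace $Z$ by a translate $Z(\cdot+w_0)$, whenever convenient.

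**Lemma 2.2.** *Let $\beta=1$, and let $\Pi=\Pi(w)$ be the orthogonal projector onto $e^{-w}U$.*

*(1) The vector $d$ exists and is unique. For any $(y',\lambda')\in\mathcal L$,*

$$
d=(I-\Pi)d^P+\Pi d^D,\qquad d^P=e^{-w}y'-\mathbf 1,\qquad d^D=\mathbf 1-e^{w}\lambda'. \tag{2.4}
$$

*(2) If $Z$ is $C^2$ and $\alpha=1$, then*

$$
\Phi'(w)=\operatorname{diag}\Big(\frac{Z'(w)}{Z'(w^+)}\Big)\Big[\operatorname{diag}\Big(\frac{Z''(w)}{Z'(w)}\Big)-I+2\Pi\Big]\operatorname{diag}(d). \tag{2.5}
$$

*(3) Let $Z$ be a convex closed form. If scalars satisfy $Z(w')=Z(w)+tZ'(w)$ with $|t|\le\frac12$, then $|w'-w-t|\le t^2$.*

*Proof.* (1) The point (2.2) lies in $\mathcal L$ exactly when $d-d^P\in e^{-w}U$ and $d-d^D\in e^{w}U^\perp$. These subspaces are orthogonal complements.

(2) Apply (2.4) at $w+\xi$, taking for $(y',\lambda')$ the Newton point at $w$. To first order, $d^P=d-(1+d)\xi$ and $d^D-d^P=2d\xi$. Hence $d$ changes by $-(1+d)\xi+2\Pi(d\xi)$. Differentiating (2.3) gives (2.5).

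(3) The function $\log Z'$ is 1-Lipschitz, so $1-e^{-(w'-w)}\le t\le e^{w'-w}-1$. Thus $\log(1+t)\le w'-w\le-\log(1-t)$. ∎

## 3. The construction

In this section $\beta=1$.

### 3.1. From periodic sequences to linear programs.

Any $T$-periodic real sequence $\gamma=(w_k)$ determines

$$
d_k=\frac{Z(w_{k+1})-Z(w_k)}{\alpha Z'(w_k)},\qquad Y_k=e^{w_k}(1+d_k),\qquad \Lambda_k=e^{-w_k}(1-d_k).
$$

Write $\widetilde Y(\omega)=\sum_{k=0}^{T-1}Y_ke^{-\mathrm i\omega k}$, and similarly for other sequences. The *spectrum* of $\gamma$ is

$$
S_\gamma(\omega)=\widetilde Y(\omega)\,\overline{\widetilde\Lambda(\omega)},\qquad \omega=\frac{2\pi}{T},\ \frac{4\pi}{T},\ \dots,\ \frac{2\pi(T-1)}{T}.
$$

It belongs to the real vector space $\mathcal S_T$ of functions of these frequencies with $S(2\pi-\omega)=\overline{S(\omega)}$. It depends continuously on $\gamma$ and vanishes for constant $\gamma$.

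Given a finite family of sequences, with repetitions allowed, we introduce a *group* of $T$ coordinates for each member, one for each cyclic shift. This produces periodic vectors $w^k,\hat y^k,\hat\lambda^k$. Let $\bar y,\bar\lambda$ be the averages of $\hat y^k,\hat\lambda^k$ over a period. Fourier inversion gives

$$
(\hat y^k-\bar y)^T(\hat\lambda^l-\bar\lambda)=\frac1T\sum_{\omega}\Big(\sum_\gamma S_\gamma(\omega)\Big)e^{\mathrm i\omega(k-l)}. \tag{3.1}
$$

**Lemma 3.1.** *Suppose that the spectra of a finite family, not all of whose members are constant, sum to zero. Then the shifts of its members, together with one coordinate equal to $0$, form a cycle for a strictly feasible program. If some member has nonconstant $Y$ and $\sum_kY_k<0$, they also form a cycle for an infeasible program.*

*Proof.* On the extra coordinate, $\hat y^k=\hat\lambda^k=1$. Let $y^\circ$ and $\lambda^\circ$ equal $1$ on all other coordinates. On the extra coordinate choose $y^\circ>1$ and $\lambda^\circ>0$ so that

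$$
(y^\circ-\bar y)^T(\lambda^\circ-\bar\lambda)=0 .
$$

This is possible because $(y^\circ-1)(\lambda^\circ-1)$ takes every real value.

The vectors $y^\circ-\bar y$ and $\lambda^\circ-\bar\lambda$ are constant on each group. The vectors $\hat y^k-\bar y$ and $\hat\lambda^k-\bar\lambda$ sum to zero on each group and vanish on the extra coordinate. Let $U$ be spanned by $y^\circ-\bar y$ and all $\hat y^k-\bar y$. By these observations and (3.1), $U^\perp$ contains $\lambda^\circ-\bar\lambda$ and all $\hat\lambda^k-\bar\lambda$.

Take a basis of $U$ as the columns of $A$, and put $b=\bar y$ and $q=-A^T\bar\lambda$. Then $\mathcal L$ contains the positive point $(y^\circ,\lambda^\circ)$ and every $(\hat y^k,\hat\lambda^k)$. By uniqueness in Lemma 2.2, $\Phi(w^k)=w^{k+1}$.

For the second statement, omit $y^\circ-\bar y$ from the spanning set. The new $\mathcal L$ still contains every $(\hat y^k,\hat\lambda^k)$. The indicator vector of the group of the distinguished member is orthogonal to $U$ and has a negative inner product with $b$. Hence $b+U$ contains no nonnegative vector. ∎

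Lemma 3.1 needs integer multiplicities. The next lemma supplies them.

**Lemma 3.2.** *If the convex cone generated by all spectra is $\mathcal S_T$, then every $T$-periodic sequence belongs to a finite family whose spectra sum to zero.*

*Proof.* Choose $\gamma_1,\dots,\gamma_r$, including the given sequence, whose spectra positively span $\mathcal S_T$. There are $v_i>0$ with $\sum v_iS_{\gamma_i}=0$. There are also linear functionals $L_i$ with $\sum L_i(S)S_{\gamma_i}=S$ for all $S\in\mathcal S_T$. For $t\ge0$ put

$$
F_i(t)=\lfloor t\rfloor S_{\gamma_i}+S_{(t-\lfloor t\rfloor)\gamma_i}.
$$

This function is continuous, also at the integers, and $F_i(t)-tS_{\gamma_i}$ is bounded. Therefore

$$
\sum_iF_i\big(Nv_i+L_i(S)\big)=S+e_N(S),
$$

where $e_N$ is continuous and $\|e_N\|\le R$ with $R$ independent of $N$. Choose $N$ so that all the arguments are at least $1$ when $\|S\|\le R$. Brouwer's theorem gives a point of this ball with $S=-e_N(S)$. The left side is then a finite sum of spectra, it includes each $S_{\gamma_i}$, and it equals zero. ∎

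### 3.2. Sequences with two values.

We next study a model that does not involve $Z$. Fix $g>0$ and $E$ with

$$
E\ge\tfrac32,\qquad s:=\sinh g\ge4E, \tag{3.2}
$$

and put $p=1/E$ and $h=\coth g$. To a $T$-periodic sequence of signs $\sigma_k$ we assign

$$
d_k=\tfrac E2(\sigma_{k+1}-\sigma_k),\qquad Y_k=e^{g\sigma_k}(1+d_k),\qquad\Lambda_k=e^{-g\sigma_k}(1-d_k). \tag{3.3}
$$

For $1\le j<T$, let $\sigma^{(j)}$ equal $+1$ at $k=1,\dots,j$ and $-1$ at $k=j+1,\dots,T$. Let $S_j^\pm$ be the spectrum obtained from (3.3) for $\pm\sigma^{(j)}$. Finally, define

$$
F=(h-p)^2+p^2\cot^2\tfrac\omega2,
$$

$$
\psi_j=1+\cos j\omega-F(1-\cos j\omega),\qquad \chi_j=1+\cos j\omega+F(1-\cos j\omega).
$$

**Lemma 3.3.** *At every nonzero frequency,*

$$
S_j^\pm=2E^2s^2\big[\psi_j\mp2\mathrm i(h-p)\sin j\omega\big]. \tag{3.4}
$$

*The sum of $|\widetilde Y|^2$ over the two signs is $4E^2s^2\chi_j$, and so is the sum of $|\widetilde\Lambda|^2$.*

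*Proof.* Use $e^{\pm g\sigma_k}=s(h\pm\sigma_k)$. For $\sigma=\sigma^{(j)}$ we get $Y=V+X$ and $\Lambda=V-X$, where

$$
V=s(h+\sigma d),\qquad X=s(\sigma+hd).
$$

Changing the sign of $\sigma$ preserves $V$ and changes the sign of $X$. The sequence $d$ equals $E$ at $k=0$, equals $-E$ at $k=j$, and is zero elsewhere. Also $(e^{\mathrm i\omega}-1)\widetilde\sigma=2(1-e^{-\mathrm ij\omega})$ and $2/(e^{\mathrm i\omega}-1)=-1-\mathrm i\cot\frac\omega2$. Hence

$$
\widetilde V=-Es(1+e^{-\mathrm ij\omega}),\qquad 
\widetilde X=Es\big(h-p-\mathrm ip\cot\tfrac\omega2\big)(1-e^{-\mathrm ij\omega}).
$$

Substitute these into $S_j^\pm=|\widetilde V|^2-|\widetilde X|^2\pm2\mathrm i\operatorname{Im}(\widetilde X\overline{\widetilde V})$ and into $2(|\widetilde V|^2+|\widetilde X|^2)$. ∎

The following lemma is the key estimate. It gives a mixture whose spectrum is positive at all frequencies simultaneously.

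**Lemma 3.4.** *There are a multiple $T$ of $3$ and integers $N\ge1$, $N_1,\dots,N_{T-1}\ge0$ with $\sum N_j\le N$ such that, at every nonzero frequency,*

$$
\sum_jN_j\psi_j\ge\frac{Np^2}{20},\qquad \sum_jN_j\chi_j\le9N. \tag{3.5}
$$

*The numbers $T$ and $N$ can be chosen to depend only on an upper bound for $E$.*

*Proof.* Let

$$
r=\frac{1-p}{1+p}\ge\frac15,\qquad \pi_j=(1-r)r^{j-1}\quad(j\ge1).
$$

Put $u=1-\cos\omega\in(0,2]$, $D=(1-r)^2+2ru\le(1+r)^2$ and $\varphi=\sum_{j\ge1}\pi_j\cos j\omega$. Summing the geometric series gives $\varphi=(1-r)(1-r-u)/D$. Consequently

$$
1-\varphi=\frac{(1+r)u}{D},\qquad \frac{1+\varphi}{1-\varphi}=1-2p+\frac{4p^2}{(1+p)u}.
$$

We also have $F=h^2-2ph+2p^2/u$ and $h^2-1=s^{-2}\le p^2/16$. Therefore

$$
\sum_{j\ge1}\pi_j\psi_j=(1-\varphi)\Big[\frac{2p^2r}{u}-s^{-2}+2p(h-1)\Big]
\ge\frac{(1+r)(2p^2r-2s^{-2})}{D}\ge\frac{p^2}{10}.
$$

Since $\cot^2\frac\omega2\,(1-\cos j\omega)\le2j^2$, we have $|\psi_j|\le\chi_j\le5+2p^2j^2$. Moreover $\sum\pi_jj^2\le2/(1-r)^2\le2/p^2$, so $\sum\pi_j\chi_j\le9$.

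Choose $T$, and then $N$, so large that

$$
\sum_{j\ge T}\pi_j(5+2p^2j^2)\le\frac{p^2}{40},\qquad \sum_{j<T}(5+2p^2j^2)\le\frac{Np^2}{40}.
$$

This can be done uniformly for $p$ in a compact subset of $(0,\frac23]$. Then $N_j=\lfloor N\pi_j\rfloor$ satisfies (3.5). ∎

### 3.3. The choice of the two values.

We now show that every closed form either comes arbitrarily close to the model or already has a cycle of period two. For $w_-<w_+$ put

$$
E_\pm=\frac{Z(w_+)-Z(w_-)}{\alpha Z'(w_\pm)}.
$$

A move from $w_-$ to $w_+$ has $d=E_-$, and the reverse move has $d=-E_+$. Let $\ell$ be so large that

$$
e^{-\ell/2}(1+14\ell/\alpha)\le0.01,\qquad \sinh(\ell/2)\ge12\ell/\alpha. \tag{3.6}
$$

**Lemma 3.5.** *Let $0<\delta\le0.01$.*

*(1) There are $w_-<w_+$ with $\ell\le w_+-w_-\le3\ell$ and $Z'(w_\pm)\ge M/(1+\delta)$, where $M=\max_{[w_-,w_+]}Z'$. Thus the numbers*

$$
g=\frac{w_+-w_-}2,\qquad E=\frac{Z(w_+)-Z(w_-)}{\alpha M}
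$$

*satisfy $E\le E_\pm\le(1+\delta)E$, $E\le3\ell/\alpha$ and $\sinh g\ge4E$.*

*(2) If $Z$ is convex, or if no nonconstant 2-periodic sequence has zero spectrum, then $E\ge\frac32$.*

*Proof.* (1) Let $M_j$ be the maximum of $Z'$ on $[j\ell,(j+1)\ell]$. Since $Z$ is onto, $\sum M_j$ diverges in both directions.

Some $j$ satisfies $M_{j-1},M_{j+1}\ge M_j/(1+\delta)$. Otherwise we could always move to a neighboring index at which $M_j$ drops by the factor $1+\delta$. Such a walk never turns back, so the series would converge in one direction.

For this $j$, let $w_-$ be the last point of $[(j-1)\ell,j\ell]$ at which $Z'\ge M_j/(1+\delta)$. Let $w_+$ be the first such point of $[(j+1)\ell,(j+2)\ell]$. Then $M=M_j$, and the claims follow from (3.6).

(2) If $Z$ is convex, then $\log Z'$ is 1-Lipschitz. On each half of $[w_-,w_+]$, the function $Z$ therefore increases by at least $M(1-e^{-\ell/2})/(1+\delta)\ge\frac34M$. Thus $E\ge\frac32$.

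Now assume the other hypothesis. For an arbitrary pair $w_-<w_+$, the spectrum of the alternating sequence is the product of

$$
e^{w_-}(1+E_-)-e^{w_+}(1-E_+)\quad\text{and}\quad e^{-w_-}(1-E_-)-e^{-w_+}(1+E_+).
$$

As $w_-\uparrow w_+$ we have $E_\pm\sim(w_+-w_-)/\alpha$, so the first factor is positive and the second is negative. Neither factor vanishes, and the set of pairs is connected. Hence every pair satisfies

$$
E_\pm>1-e^{-(w_+-w_-)}(1+E_\mp). \tag{3.7}
$$

For the pair in (1), this gives $E>0.98$.

Suppose that $E<\frac32$. Then $Z$ increases by less than $\frac34\alpha M$ on one half of the interval. The two cases are symmetric, so let it be the right half. The points $w$ with

$$
0.8\,\alpha M\le Z(w_+)-Z(w)\le0.9\,\alpha M
$$

form a subinterval of the left half. By the mean value theorem, one of them has $Z'(w)\ge\alpha M/(15\ell)$. For the pair $(w,w_+)$ we then have $E_+\le0.91$, $E_-\le14\ell/\alpha$ and $w_+-w\ge\ell/2$. This contradicts (3.6) and (3.7). ∎

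## 4. Failure of global convergence

**Theorem 4.1.** *Let $Z$ be any closed form, and let $\alpha\in(0,1]$ and $\beta>0$.*

*(1) There is a strictly feasible linear program on which iteration (2.3) has a cycle.*

*(2) If $Z$ is convex, the cycle can be chosen to be also a cycle for an infeasible linear program.*

*Proof.* Take $\beta=1$. If some nonconstant 2-periodic sequence has zero spectrum, then (1) follows from Lemma 3.1. For both parts we may therefore assume that Lemma 3.5(2) applies.

Fix $\ell$ and let $\delta\to0$ in Lemma 3.5. Along a subsequence, $(g,E_-,E_+)$ converges to a triple $(g,E,E)$ satisfying (3.2). Take $T$ and the $N_j$ from Lemma 3.4 for this limit. The spectrum of a sequence with values $w_\pm$ depends only on its pattern and on $(g,E_-,E_+)$, and it does so continuously. Hence every $S_j^\pm$ is a limit of spectra of actual sequences.

We claim that the cone in Lemma 3.2 is $\mathcal S_T$. If not, there is a nonzero functional

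$$
L(S)=\sum_\omega\big[\mu(\omega)\operatorname{Re}S(\omega)+\nu(\omega)\operatorname{Im}S(\omega)\big],
$$

with $\mu$ even and $\nu$ odd, that is nonpositive on all spectra and hence on their limits.

First take $w_k=\varepsilon\cos\omega_0k$, where $\omega_0$ is a nonzero frequency. Then

$$
Y_k=1+\varepsilon\xi_k+o(\varepsilon),\qquad\Lambda_k=1-\varepsilon\xi_k+o(\varepsilon),
$$

$$
\xi_k=\operatorname{Re}\Big[\Big(1+\frac{e^{\mathrm i\omega_0}-1}{\alpha}\Big)e^{\mathrm i\omega_0k}\Big].
$$

The factor in parentheses is nonzero. So $S_\gamma/\varepsilon^2$ tends to $-|\widetilde\xi|^2$, which is negative at $\pm\omega_0$ and zero at the other frequencies. This proves $\mu\ge0$.

Next, by (3.4) and (3.5), the function $\sum N_j(S_j^++S_j^-)$ is real and strictly positive. Hence $\mu=0$.

Finally, $h>p$, so the inequalities $L(S_j^\pm)\le0$ give $\sum_\omega\nu(\omega)\sin j\omega=0$ for all $j$. Thus $\nu=0$, a contradiction. The claim is proved, and (1) follows from Lemmas 3.2 and 3.1.

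For (2), keep $T$ fixed and apply Lemma 3.5 with a much larger length $\ell'$. The sequence with one entry $w_+$ and $T-1$ entries $w_-$ has nonconstant $Y$. For $\ell'$ large it satisfies

$$
\sum_kY_k=e^{w_+}(1-E_+)+e^{w_-}(T-1+E_-)\le e^{w_+}\Big[-\tfrac12+e^{-\ell'}\big(T+4\ell'/\alpha\big)\Big]<0 .
$$

Include this sequence in the family given by Lemma 3.2, and apply both parts of Lemma 3.1. ∎

The size of the program in Theorem 4.1 may depend on $Z$ and $\alpha$, and the cycle need not be attracting. The next section removes both limitations for convex closed forms and unit steps.

## 5. Attracting cycles and the barrier parameter

Throughout this section $Z$ is convex and $\alpha=1$. A *reduction by $\theta$*, with $0<\theta\le\frac12$, replaces $\beta$ by $(1-\theta)\beta$ and replaces $w$ by any $w'$ with $\|w'-w\|_\infty\le\theta$.

This covers keeping $w$, keeping $y$, and keeping $\lambda$. It also covers the convention of [5], where $(x,u)$ and $\rho$ are kept. In that case $\sinh w'=(1-\theta)^{-1/2}\sinh w$, so $|w'-w|\le-\frac12\log(1-\theta)\le\theta$.

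### 5.1. Safe reductions.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Start at a central point of a strictly feasible program with $m$ constraints, and alternate reductions by $\theta\le c/\sqrt m$ with single unit steps. Then every Newton point is positive and has duality gap at most $m\beta$. If the reductions stop, the iterates converge to the current central point.*

*Proof.* Suppose that $\|d\|\le\frac12$. Take a step and make a reduction. By Lemma 2.2(3), $w_i$ changes by $d_i+O(d_i^2+\theta)$.

Apply (2.4) at the new iterate, after normalizing the new $\beta$ to $1$, with the old Newton point as $(y',\lambda')$. The components of $d^P$ and $d^D$ are $O(d_i^2+\theta)$. Hence

$$
\|d_{\rm new}\|\le C\big(\|d\|^2+\theta\sqrt m\big)
$$

with an absolute constant $C\ge1$. For $c=1/(4C^2)$, the bound $\|d\|\le1/(2C)$ is preserved. The Newton point is then positive, with gap $\beta(m-\|d\|^2)$.

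Without reductions, $\|d\|$ tends to zero quadratically. So $w$ converges to a point with $d=0$, which is central. ∎

### 5.2. Reductions that lead into a cycle.

Fix $(g,E)$ satisfying (3.2). Take $N_j$ copies of each of $\sigma^{(j)}$ and $-\sigma^{(j)}$, together with all their shifts. Through (3.3), this gives periodic vectors $\sigma^k,d^k,\hat y^k,\hat\lambda^k\in\mathbb R^n$ with $n\le2TN$. Let $\bar y,\bar\lambda$ be the averages as before.

From now on, $C$ denotes numerical constants that are independent of $g$, $E$ and $\ell$.

**Lemma 5.2.** *There is a symmetric positive definite matrix $H$ such that*

$$
\hat\lambda^k-\bar\lambda=H(\hat y^k-\bar y)\quad\text{for all }k,\qquad \|H\|,\ \|H^{-1}\|\le CE^4 .
$$

*Proof.* Form the matrices with columns $\hat y^k-\bar y$ and $\hat\lambda^k-\bar\lambda$. Let $P$ and $Q$ be their restrictions to $\mathbf 1^\perp\subset\mathbb R^T$, written in one orthonormal basis.

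By (3.1) and Lemma 3.3, the matrix $G=P^TQ$ is symmetric, with eigenvalues $4E^2s^2\sum N_j\psi_j$. In the same way, $P^TP$ and $Q^TQ$ have eigenvalues $4E^2s^2\sum N_j\chi_j$. By (3.5), $G$ is positive definite and

$$
\max\{\|P\|^2,\|Q\|^2\}\,\|G^{-1}\|\le180E^2 .
$$

Let $H$ be the block BFGS update of the identity [11]:

$$
H=I-P(P^TP)^{-1}P^T+QG^{-1}Q^T .
$$

Then $HP=Q$, and direct multiplication verifies that

$$
H^{-1}=(I-PG^{-1}Q^T)(I-QG^{-1}P^T)+PG^{-1}P^T .
$$

The bounds follow from these two formulas. ∎

**Theorem 5.3.** *There are absolute constants $\theta_0,C_0>0$ with the following property. For every convex closed form, every $\beta>0$ and every $\theta\in(0,\theta_0]$, there is a strictly feasible linear program with at most $C_0\theta^{-2}$ constraints such that:*

*(1) the unit-step iteration with parameter $\beta$ has a locally attracting cycle;*

*(2) the iteration approaches this cycle from every point obtained by a reduction by $\theta$ from the central point for $\beta/(1-\theta)$.*

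*Proof.* Take $\beta=1$ and put $\beta_0=1/(1-\theta)$. Fix an absolute constant $\ell$ that satisfies (3.6) and one further condition given in Step 3. Apply Lemma 3.5 with $\delta=\theta$, and translate $Z$ so that $w_\pm=\pm g$. Then (3.2) holds, and

$$
Z(g)-Z(-g)=EM,\qquad Z'(\pm g)=M(1+O(\theta)). \tag{5.1}
$$

The numbers $g,E,T,n$ are bounded in terms of $\ell$. All constants in $O(\cdot)$ below depend only on $\ell$.

*Step 1. The program.* We imitate the quadratic term $H$ by many additional constraints. Put

$$
y_c=\sqrt{\beta_0}\,e^{g\sigma^0},\qquad \lambda_c=\sqrt{\beta_0}\,e^{-g\sigma^0},\qquad f=\frac{\bar\lambda-\lambda_c+\beta_0H(y_c-\bar y)}{\beta_0-1}.
$$

Then $\|f\|=O(1/\theta)$. Choose an integer $K=O(\theta^{-2})$ with $K\ge\theta^{-2}$ and $K\ge\|H^{-1/2}f\|^2$.

There is an $(n+1)\times n$ matrix $R$ with orthonormal columns and $R^T\mathbf 1=H^{-1/2}f/\sqrt K$, because the right side has norm at most $1$. Let $B$ consist of $K$ stacked copies of $RH^{1/2}/\sqrt K$. Then

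$$
B^TB=H,\qquad B^T\mathbf 1=f,
$$

and $B$ has $O(\theta^{-2})$ rows, each of norm $O(\theta)$.

Let $\zeta=B(y_c-\bar y)$, whose components are $O(\theta)$, and consider

$$
\min\ q^Tx\quad\text{s.t.}\quad x\ge0,\quad \mathbf 1+B(x-\bar y)\ge0,\qquad q=\lambda_c+B^T\frac{\beta_0}{\mathbf 1+\zeta}. \tag{5.2}
$$

For small $\theta$, the slacks $(y_c,\mathbf 1+\zeta)$ and the multipliers $(\lambda_c,\beta_0/(\mathbf 1+\zeta))$ form the central point for $\beta_0$. In particular, (5.2) is strictly feasible. Expanding the quotient and using the definition of $f$, we obtain

$$
q=\bar\lambda+B^T\mathbf 1+e,\qquad \|e\|=O(\theta). \tag{5.3}
$$

Write the iterate as $W=(w,v)$, where $w$ belongs to the first $n$ constraints and $v$ to the others. Define

$$
\xi^k=B(\hat y^k-\bar y),\qquad W^k=(g\sigma^k,\ \xi^{k-1}).
$$

The components of $\xi^k$ are $O(\theta)$.

*Step 2. The points $W^k$ form an approximate orbit.* We show that

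$$
\|W-(g\sigma^k,0)\|_\infty=O(\theta)\quad\Longrightarrow\quad\|\Phi(W)-W^{k+1}\|=O(\theta). \tag{5.4}
$$

By Lemma 5.2 and (5.3), the point

$$
y'=(\hat y^k,\ \mathbf 1+\xi^k),\qquad \lambda'=(\hat\lambda^k+e,\ \mathbf 1-\xi^k)
$$

lies in $\mathcal L$. Use it in (2.4). On the first $n$ coordinates, both $d^P$ and $d^D$ equal $d^k+O(\theta)$. On each of the other $O(\theta^{-2})$ coordinates, both equal $\xi^k_i-v_i+O(\theta^2)$. Hence

$$
\|d(W)-(d^k,\ \xi^k-v)\|=O(\theta). \tag{5.5}
$$

For the first $n$ coordinates, (5.1) and (5.5) give $Z(w_i^+)=Z(g\sigma_i^{k+1})+O(\theta)M$. By Lemma 2.2(3), $w_i^+=g\sigma_i^{k+1}+O(\theta)$. For the others, the same lemma gives $v_i^+=v_i+d_i+O(\theta^2)$, so $\|v^+-\xi^k\|=O(\theta)$. This proves (5.4).

The hypothesis of (5.4) holds for $W=W^k$. With $k=0$, it also holds for every starting point described in (2).

*Step 3. Three consecutive steps contract.* Let $\|W-W^k\|\le\eta$, with $\eta$ small. Apply (2.4) with the Newton point at $W^k$. This gives $\|d(W)-d(W^k)\|=O(\eta)$.

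As in Step 2, $w^+$ is within $O(\eta+\theta)$ of $g\sigma^{k+1}$, and all components of $v$ and $v^+$ are $O(\eta+\theta)$. By (5.1), the first factor of (2.5) is therefore $I+O(\eta+\theta)$. With $D^k=\operatorname{diag}(d^k,0)$, we obtain

$$
\Phi'(W)=J(W)D^k+O(\eta+\theta),\qquad J(W)=\Theta-I+2\Pi(W), \tag{5.6}
$$

where $\Theta$ is diagonal with entries in $[-1,1]$. In particular, $\|J\|\le2$ and $\|\Phi'\|=O(1)$.

For (5.2) we have $U=\{(x,Bx):x\in\mathbb R^n\}$. The leading $n\times n$ block of $\Pi(W)$ is thus

$$
\Pi_1=(I+\Gamma)^{-1},\qquad \Gamma=e^{w}B^Te^{-2v}Be^{w}.
$$

If $x$ is supported where $\sigma^k_i=+1$, Lemma 5.2 gives

$$
\|\Pi_1x\|^2\le x^T\Gamma^{-1}x\le CE^4e^{-2g}\|x\|^2 .
$$

If $x$ is supported where $\sigma^k_i=-1$, it gives

$$
\|(I-\Pi_1)x\|^2\le x^T\Gamma x\le CE^4e^{-2g}\|x\|^2 .
$$

So the leading block of $J(W)$ is within $CE^2e^{-g}$ of a diagonal matrix of norm at most $2$.

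Each coordinate changes sign exactly twice per period, and $T\ge3$. Hence $D^{k+2}D^{k+1}D^k=0$. In a product of three consecutive matrices $J\,D^k$, the term formed from the diagonal parts of the two inner factors $J$ therefore vanishes. Since $\|D^k\|\le E$, a product of Jacobians taken at points within $\eta$ of $W^k$, $W^{k+1}$ and $W^{k+2}$ has norm at most

$$
CE^5e^{-g}+O(\eta+\theta)\le C(3\ell)^5e^{-\ell/2}+O(\eta+\theta).
$$

The remaining condition on $\ell$ is that the first term on the right be at most $\frac14$.

*Step 4. Conclusion.* By (5.4) and (5.6), $\Phi$ maps the ball of radius $\eta$ about $W^k$ into the ball of radius $O(\eta+\theta)$ about $W^{k+1}$. By Step 3, there is an absolute $\eta_0>0$ such that, for $\theta\le\eta_0$, the map $\Phi^3$ is $\frac12$-Lipschitz on the closed ball $\mathcal B_k$ of radius $\eta_0$ about $W^k$.

Choose $\theta_0$ so small that $\|\Phi^3(W^k)-W^{k+3}\|\le\eta_0/4$ and that the bound in (5.4) is at most $\eta_0$. Then $\Phi^3$ maps $\mathcal B_k$ into the interior of $\mathcal B_{k+3}$. Since $3$ divides $T$, the map $\Phi^T$ is a contraction of $\mathcal B_1$ into its interior.

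Its fixed point generates an attracting periodic orbit. For $\eta_0$ small, the first $n$ coordinates of this orbit have the signs $\sigma^k$, so the orbit is not constant. Every starting point in (2) enters $\mathcal B_1$ after one step. ∎

**Corollary 5.4.** *There is an absolute constant $m_0$ with the following property. For every $m\ge m_0$, every convex closed form and every $\beta>0$, the unit-step iteration has an attracting cycle on a strictly feasible program with $m$ constraints. The closed form may depend on $m$ and $\beta$. An attracting cycle persists for all sufficiently close data, and in particular for some rational data.*

*Proof.* Apply Theorem 5.3 with $\theta=\theta_0$. Add independent problems $\min\{x_i:x_i\ge0\}$ until there are $m$ constraints. Their central points are attracting by (2.5). Finally, $\Phi$ and $\Phi'$ depend continuously on $(A,b,q)$, so the contraction in Step 4 survives small changes of the data. ∎

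For large $m$, taking $\theta=\sqrt{C_0/m}$ in Theorem 5.3 shows that the order $1/\sqrt m$ in Theorem 5.1 cannot be improved. Additional unit steps at the new value of $\beta$ do not help, because they remain trapped near the cycle.

## 6. Conclusion

Closed-form slacks remove the truncation of the Newton step, but no parametrization of the logarithmic barrier curve makes a fixed step length globally convergent on linear programs. For convex parametrizations with unit steps, the failure occurs on open sets of data and starting points. It also limits the safe relative reduction of the barrier parameter to the order $1/\sqrt m$.

The constants in our construction are large, and we have not optimized them. Our proofs do not cover rules that damp each constraint separately, or that change the parametrization of each constraint during the run. An example is the system of [5] with a separate, adaptively chosen scaling parameter for each constraint. We do not know whether such a rule can converge globally without a line search.
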